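# Predictive Coding Drives Linear Recurrent Neural Networks to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A many-to-one recurrent predictive coding network can be trained by *inference learning* (IL), which updates the weights once the activities have converged, or by *zero-divergence inference learning* (Z-IL), which reproduces the update of *backpropagation* (BP). We ask what each rule eventually does to the recurrent matrix when sequences are long. We consider linear networks with white inputs, a scalar label, and any positive amount of label noise. We prove that, for sufficient width and small weight decay, IL makes the network critical from almost every initialization: on sequences of length $N$, the final spectral radius is $1+O(\log N/N)$. The task is lost in the process. As $N\to\infty$, the energy tends to zero, while the loss tends to that of the zero predictor. BP, started from stable weights, ends with a stability margin independent of $N$. If the label depends on the last $m$ inputs, then $m+1$ hidden units suffice for our result at every noise level, and $m$ units do not.

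## 1 Introduction

*Predictive coding networks* (PCNs) model cortical computation as the minimization of local prediction errors [1]. In supervised learning, they are trained by *inference learning* (IL), whose update approximates that of *backpropagation* (BP) under suitable conditions [2]. A carefully timed variant, Z-IL, matches BP exactly [3]. Salvatori et al. [4] formulate both rules for many-to-one *recurrent neural networks* (RNNs). One of their reasons for preferring Z-IL is that approximate agreement on single updates says little about where training ends.

Their recurrent PCN has a feature that feedforward PCNs lack. A single matrix $\theta^h$ acts at all $N$ positions of the sequence, so its spectral radius decides whether a change in an early value node fades or grows on its way to the output. This suggests a question that, to our knowledge, has not been studied: *where does IL put the spectrum of $\theta^h$?*

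For linear networks, we show that it puts the leading eigenvalues on the unit circle. The energy at equilibrium is the loss divided by the gain from the error nodes to the output. Label noise bounds the loss from below, so IL goes on to raise the gain. This observation does not settle the question, because a non-normal matrix can have arbitrarily large gain with all eigenvalues zero, and the task itself holds the eigenvalues in place. Narrow networks can indeed remain stable forever. The main work is to show that wider networks have no such resting place.

Our contributions are the following.

- We determine the limiting spectrum and loss of IL on long sequences, from almost every initialization and with no constraint on $\theta^h$ (Theorem 1).
- We show that BP, and hence Z-IL, ends at a distance from criticality that does not shrink with $N$ (Theorem 2).
- We identify the global minimizers at every width, and show that our width requirement is sharp for tasks with finite memory (Theorem 3).

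## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean, Frobenius, and $\ell^2$ norms, and $\rho$ for the spectral radius of $\theta^h$. A network is *stable* if $\rho<1$. A stationary point is *second-order* if its Hessian is positive semidefinite.

**Task:** The inputs $u_0,u_1,\ldots\in\mathbb R^p$ are white: $\mathbb E[u_ju_k^\top]=\delta_{jk}I$. The network reads $s^{\rm in}_k=u_{N-k}$ for $k=1,\dots,N$. The label $y$ is any real random variable with $v=\mathbb Ey^2<\infty$. With $a_k=\mathbb E[yu_k]$, we assume throughout that

$$\sum_k k^2\|a_k\|<\infty\qquad\text{and}\qquad\sigma^2:=v-\|a\|^2>0 .$$

Thus $\sigma^2$ is the error of the best linear predictor. Every stable linear teacher with added independent noise is covered. The task has *memory $m$* if $a_k=0$ for $k\ge m$.

### 2.1 RNNs Trained with BP

We use the RNN of [4] with $n$ hidden units, identity activation, and zero initial state. Its weights are $\theta=(\theta^h,\theta^y,\theta^x)$.

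| Symbol | Definition | Meaning |
|---|---|---|
| $W,\ c,\ B$ | $(\theta^h)^\top,\ (\theta^y)^\top,\ \theta^x$ | recurrent, output, and input weights |
| $c_k$ | $W^kc$ | sensitivity of the output to the state $k$ steps earlier |
| $g_k$ | $B^\top c_k$ for $k<N$, otherwise $0$ | impulse response |
| $Q$ | $\sum_{k<N}c_kc_k^\top$ | observability Gramian |

**Prediction:** The output is $\hat y=\sum_kg_k^\top u_k$, and the loss is

$$L=\mathbb E(y-\hat y)^2=v-2\langle a,g\rangle+\|g\|^2=\sigma^2+\|a-g\|^2 .$$

**Learning:** We average updates over the data, use continuous time, and add a weight decay $\lambda>0$. BP is then the flow $\dot\theta=-\frac12\nabla\Psi_N$, where $\Psi_N=L+\lambda\|\theta\|^2$.

### 2.2 Predictive Coding RNNs Trained with IL

The PCN has value nodes $x^1,\dots,x^N$, with $x^0=0$, and energy

$$F=\frac12\sum_{k=1}^N\|\varepsilon^k\|^2+\frac{(\varepsilon^{\rm out})^2}{2\omega},\qquad \varepsilon^k=x^k-\theta^hx^{k-1}-\theta^xs^{\rm in}_k,\qquad \varepsilon^{\rm out}=y-\theta^yx^N .$$

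The energy of [4] has $\omega=1$. We allow any $\omega>0$, since large $\omega$ is the regime in which IL approximates BP [2].

**Learning:** IL minimizes $F$ over the value nodes and then descends $F$ in the weights. With weight decay, this is the flow $\dot\theta=-\frac12\nabla\Phi_N$, where

$$\Phi_N=\frac LS+\lambda\|\theta\|^2,\qquad S=\omega+\operatorname{tr}Q. \tag{1}$$

Eq. (1) is the recurrent form of a formula of Innocenti et al. [5]. We derive it in Appendix A, where we also show that without weight decay no stationary point has $\theta^y\ne0$.

For stable networks we allow $N=\infty$. Near any stable network, $\Phi_N\to\Phi_\infty$ and $\Psi_N\to\Psi_\infty$ uniformly together with two derivatives, because all the series converge geometrically.

## 3 Long-Run Behaviour of Recurrent PCNs

### 3.1 Training with IL

We require the width to satisfy

$$n\ge2\qquad\text{and}\qquad 2\|a\|\sum_{j\ge1}j^2\|a_{n-2+j}\|\le\sigma^2. \tag{2}$$

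For every task, this holds for all large $n$. For a task with memory $m\geq1$, it holds whenever $n\ge m+1$, however small $\sigma$ is.

**Theorem 1.** *Assume (2). There is $\lambda_0>0$, depending only on the task, $n$, and $\omega$, such that the following holds for every $\lambda\in(0,\lambda_0)$. For almost every initialization, IL converges for each $N$ to a network $\theta_N$, and as $N\to\infty$:*

1. *$|\rho(\theta^h_N)-1|=O(\log N/N)$.*
2. *$\theta^x_N\to0$ and $\theta^y_N\to0$. The energy $L/(2S)$ tends to $0$, and the loss $L$ tends to $\mathbb Ey^2$.*
3. *Every accumulation point of $\theta^h_N$ has the form $\operatorname{diag}(O,0)$ in some orthonormal basis, where $O$ is an orthogonal matrix of size at least one.*

*The same conclusions hold for every bounded sequence of second-order stationary points of $\Phi_N$.*

*Proof (Sketch).* The full proof is in Appendix B. Its core is that, for small $\lambda$, $\Phi_\infty$ has no stable second-order stationary point. We distinguish two cases according to the ratio $r=L/(\lambda S)$.

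**Step 1:** *$r$ cannot stay bounded as $\lambda\to0$.* Otherwise the weights stay bounded while $Q$ diverges, so the spectrum of $Q$ has a large gap. One stationarity condition forces the weights across this gap to have size at least of order $\sqrt r$. Another forces them to be $o(r)$.

**Step 2:** *$r$ cannot diverge.* Otherwise the rescaled network converges to a single feedforward chain through all $n$ units. By (2), the task depends only weakly on the last link of this chain. Exchanging part of that link for a self-connection is a direction of negative curvature.

**Step 3:** *Long sequences.* Steps 1 and 2 give $\liminf\rho\ge1$. The stationarity conditions at finite $N$ then give the three conclusions. ∎

### 3.2 Training with Z-IL

An update equal to that of BP follows the flow of $\Psi_N$, which behaves differently.

**Theorem 2.** *Let $n\ge1$ and $\lambda>0$. From every stable initialization $\theta_0$, BP converges for each $N$ to a network $\theta_N$ with*

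$$\limsup_{N\to\infty}\rho(\theta_N^h)<1\qquad\text{and}\qquad L(\theta_N)\le L(\theta_0)+\lambda\|\theta_0\|^2 .$$

Suppose, for example, that both rules start from a generic stable network that nearly solves the task. Z-IL preserves its loss up to $O(\lambda)$. On long sequences, IL destroys the solution, and decreasing $\lambda$ further does not prevent this.

## 4 Narrow Networks and Global Minimizers

**Theorem 3.**

1. *For every $n\ge1$ and all sufficiently small $\lambda>0$, every accumulation point of global minimizers of $\Phi_N$, as $N\to\infty$, has $\theta^x=0$, $\theta^y=0$, and $\theta^h=\pm ee^\top$ for a unit vector $e$.*
2. *Let $p=1$, let $y$ be $u_{m-1}$ plus independent centred noise of variance $\sigma^2$, and let $n=m$. Suppose that $\sigma$ is small enough given $m$ and $\omega$. Then, for all sufficiently small $\lambda$, there is a nonempty open set of initializations from which IL keeps $\rho<1/2$ at all times, for every $N\ge2m$.*

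So the global minimizers are critical at every width. The unit numbered $m+1$ is what removes the stable local minima.

## 5 Related Work

The closest work is that of Innocenti et al. [5]. They show that the equilibrated energy of a linear feedforward PCN is a rescaled loss, and prove that certain degenerate saddles of the loss become strict. Later work identifies limits of width and depth in which the energy approaches the loss [6]. Convergence and non-convergence of PCNs are studied in [7]. These works concern untied weights. Theorem 1 concerns a shared matrix, and describes the outcome of training from almost every initialization. The incentive to raise $S$ reflects the known fact that the energy omits the log-determinant term of the likelihood [8].

Temporal predictive coding infers one state at a time, rather than the whole sequence. Its limits in temporal credit assignment are analysed in [9], and it is modified to recover BP gradients in [10]. Gradient descent on the ordinary loss of a linear RNN is studied in [11].

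Other known routes to criticality include anti-Hebbian plasticity [12] and the constrained maximization of Fisher information [13]. Here, criticality arises from a supervised rule that was designed to approximate BP.

Two of our tools are classical. Eq. (4) below is a forced version of the balance equation for realizations of minimal norm [14]. The coordinates of Lemma B.1 are the input-normal coordinates of systems theory, and the angle in Lemma B.3 is a parameter of a normalized lattice filter [15].

## 6 Conclusion

On linear many-to-one RNNs, IL and Z-IL have qualitatively different destinations. Z-IL keeps a stability margin, whereas IL reaches the edge of stability and explains every label through its error nodes. A vanishing energy is therefore no evidence that a recurrent PCN has learned its task.

The results assume linear units, white inputs, one output, and converged inference. The threshold $\lambda_0$ comes from a compactness argument and may be very small for wide networks. We do not bound the training time, or determine the size of the block $O$ at minima that are not global.

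## A Additional Details about IL

### A.1 Derivation of Eq. (1)

The errors $\varepsilon^1,\dots,\varepsilon^N$ are free coordinates for the value nodes, and unrolling gives

$$\varepsilon^{\rm out}+\sum_{k=1}^Nc_{N-k}^\top\varepsilon^k=y-\hat y .$$

By the Cauchy–Schwarz inequality and its equality case, $\min_xF=(y-\hat y)^2/(2S)$. At the minimizer, $\partial F/\partial\theta$ is the gradient of this minimum. Taking expectations gives Eq. (1).

### A.2 Stationary Points

Put

$$\eta=\frac1{\lambda S},\qquad r=\eta L,\qquad\kappa=\frac rS=\frac{\lambda r^2}L ,$$

so that $\eta\le r/\sigma^2$. The first variation of $\Phi_N$ is

$$\frac{\delta\Phi_N}{2\lambda}=\langle\theta,\delta\theta\rangle-\kappa\sum_{k<N}c_k^\top\delta c_k-\eta\langle a-g,\delta g\rangle. \tag{3}$$

For symmetric $X$, the curve $(e^{tX}We^{-tX},e^{tX}c,e^{-tX}B)$ fixes $g$ and has $\delta c_k=Xc_k$. Along it, (3) equals

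$$\operatorname{tr}X\,(WW^\top-W^\top W+cc^\top-\kappa Q-BB^\top).$$

Hence every stationary point satisfies

$$WW^\top-W^\top W+cc^\top=Z,\qquad Z:=\kappa Q+BB^\top\succeq0. \tag{4}$$

For $\lambda=0$, the same curves give $LQ/S^2=0$, and so $c=0$.

Let $\Pi$ be the orthogonal projection onto a real or complex $W$-invariant subspace, and let $\Pi^\perp=I-\Pi$. Since $\Pi^\perp W\Pi=0$, the trace of (4) against $\Pi^\perp$ gives

$$\|\Pi^\perp c\|^2=\|\Pi W\Pi^\perp\|^2+\operatorname{tr}(\Pi^\perp Z). \tag{5}$$

Let $\mathcal K=\operatorname{span}\{c_k:k\ge0\}$.

**Lemma A.1.** *Let $\theta$ be a stationary point of $\Phi_N$, where $N\le\infty$. With $C$ depending only on the task:*

- *(a) $W$ and $B^\top$ vanish on $\mathcal K^\perp$.*
- *(b) $\|g\|^2\le\langle a,g\rangle$. Hence $\|g\|\le\|a\|$, $\|a-g\|\le\|a\|$, and $L\le v$.*
- *(c) $\|B\|^2+\|c\|^2\le Cr$ and $\|W\|^2\le n\rho^2+n\|c\|^2$.*
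- *(d) If $c\ne0$, then $\kappa\sum_{k<N}\rho^{2k}\le1$. In particular, $\kappa\le1$.*
- *(e) If $N<\infty$, then $\|W\|^2\le CNr$.*
- *(f) Every eigenvalue $\zeta$ of $W$ with $|\zeta|<1$ satisfies $|\zeta|(1-|\zeta|)\le Cr(1+\lambda^{-1/2})$.*

*Proof.* (a) Shrinking $W$ and $B^\top$ on $\mathcal K^\perp$ changes neither $c_k$ nor $g_k$. So these parts vanish, and the network is its restriction to $\mathcal K$ padded with zeros.

(b) Take $\delta B=B$ in (3). This gives $\|B\|^2=\eta\langle a-g,g\rangle$, which is therefore nonnegative.

(c) The same identity gives $\|B\|^2\le\eta\|a\|^2/4$. The trace of (4) gives $\|c\|^2\le r+\|B\|^2$. Now put $W$ in complex Schur form. Each off-diagonal entry lies in one of the $n-1$ blocks $\Pi W\Pi^\perp$ of the Schur flag, and each block has norm at most $\|c\|$ by (5).

(d) Restrict to $\mathcal K$, and take a unit vector $\ell$ with $\ell^*W=\zeta\ell^*$ and $|\zeta|=\rho$. Then $\ell^*c\ne0$, since otherwise $\ell\perp\mathcal K$. Also $\|W\ell\|\ge|\ell^*W\ell|=\rho$. Evaluating (4) at $\ell$ gives

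$$|\ell^*c|^2\ge\kappa\,\ell^*Q\ell=\kappa|\ell^*c|^2\sum_{k<N}\rho^{2k}.$$

(e) Take $\delta W=W$, so that $\delta c_k=kc_k$. Then

$$\|W\|^2=\kappa\sum_{k<N}k\|c_k\|^2+\eta\sum_{k<N}k\,(a_k-g_k)^\top g_k\le N\big(r+\eta\|a\|^2/4\big).$$

(f) Let $Wx=\zeta x$ with $\|x\|=1$. Extend (3) complex-linearly and take $\delta W=xx^*$. Then $\operatorname{tr}(W^\top\delta W)=\bar\zeta$ and $\delta c_k=x\sum_{j<k}\zeta^{k-1-j}x^*c_j$. By Young's inequality, $(\delta c_k)_{k<N}$ has norm at most $\sqrt S/(1-|\zeta|)$. Hence

$$|\zeta|(1-|\zeta|)\le\kappa S+\eta\|a\|\|B\|\sqrt S\le r+\frac{\eta\|a\|^2}{2\sqrt\lambda}.\qquad∎$$

### A.3 Convergence of the Flows

We use two standard results. A bounded gradient-flow trajectory of a real-analytic function converges to a stationary point (Łojasiewicz; see [16]). For a $C^1$ map with everywhere invertible differential, only a null set of orbits converge to fixed points at which the differential has spectral radius above one [17].

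For finite $N$, both $\Phi_N$ and $\Psi_N$ are analytic and coercive, so both flows converge. Apply the second result to the time-one map, and take a countable union over $N$. For almost every $\theta_0$, all the limits $\theta_N$ are then second-order stationary.

By Cauchy–Schwarz, $L\le(\sqrt v+\|B\|\sqrt{\operatorname{tr}Q})^2\le(v/\omega+\|B\|^2)S$. Since $\Phi_N$ decreases along the flow, the limits of IL satisfy

$$\lambda\|\theta_N\|^2\le v/\omega+(1+\lambda)\|\theta_0\|^2$$

for all $N$. It therefore suffices to prove Theorem 1 for bounded sequences of second-order stationary points.

## B Proof of Criticality under IL

*Proof of Theorem 1.* We use Lemmas B.2 and B.3, proved below.

**Claim 1:** *There is $\lambda_0>0$ such that, for $\lambda<\lambda_0$, $\Phi_\infty$ has no stable second-order stationary point.*

Otherwise, take such points with $\lambda\to0$. By Lemma B.3, $r$ is bounded along the sequence. By Lemma A.1, $\theta$ and $L$ are bounded too, and $S=L/(\lambda r)\to\infty$. After restriction to $\mathcal K$, the Gramian is invertible. This contradicts Lemma B.2.

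Fix $\lambda<\lambda_0$ and a bounded sequence $\theta_N$ of second-order stationary points. A stable accumulation point would be second-order stationary for $\Phi_\infty$. So $\liminf\rho\ge1$ by Claim 1.

**Claim 2:** *Conclusion 2 holds.*

For large $N$ we have $W\neq0$, so $c\ne0$ by Lemma A.1(a). Since $\sum_{k<N}\rho^{2k}\to\infty$, part (d) gives $\kappa\to0$. Thus $r\to0$, $S\to\infty$, and $L/S\to0$. By part (c), $B\to0$ and $c\to0$, so $g_k\to0$ for each $k$. As $g$ is bounded in $\ell^2$, part (b) gives $\|g\|^2\le\langle a,g\rangle\to0$. Hence $L\to v$.

**Claim 3:** *Conclusion 1 holds.*

Since $\|W\|\ge\rho$, part (e) gives $1/r=O(N)$. By part (d),

$$\rho^{2(N-1)}\le1/\kappa=L/(\lambda r^2)=O(N^2),$$

so $\rho\le1+O(\log N/N)$.

For the lower bound, suppose that $(1-\rho)N/\log N\to\infty$ along a subsequence. As $W$ is bounded and $\rho\to1$, its Schur form gives $\|W^k\|\le C(k+1)^{n-1}\rho^k$. So the $k$-th terms of $\operatorname{tr}Q$, $\|g\|^2$, and $\langle a,g\rangle$, and their gradients, are at most $C'(k+1)^{C'}\rho^k$. Their sums over all $k$ are polynomially bounded in $N$, and their tails over $k\ge N$ are smaller than every power of $1/N$.

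Replacing $N$ by $\infty$ at the point $\theta_N$ therefore changes $L$, $S$, and $r$ by factors $1+o(1)$, and

$$\|\nabla\Phi_\infty(\theta_N)\|=O(N^{-2})=o(\lambda r).$$

After restriction to $\mathcal K$, this contradicts Lemma B.2.

**Claim 4:** *Conclusion 3 holds.*

The terms $cc^\top$, $BB^\top$, and $\kappa Q$ in (4) are $O(r)$, so every accumulation point of $W$ is normal. By part (f) and Claim 3, each of its eigenvalues has modulus $0$ or $1$, and at least one has modulus $1$. A real normal matrix with such a spectrum has the stated form. ∎

In the rest of this section, $N=\infty$ and all networks are stable. Write $M=[W\ c]$ and $\bar Q=\operatorname{diag}(Q,1)$. The Gramian is the unique solution of $Q=M\bar QM^\top$.

**Lemma B.1.** *Let $Q=\Gamma\Gamma^\top$ be invertible, and let $\bar\Gamma=\operatorname{diag}(\Gamma,1)$. Then $\tilde M=\Gamma^{-1}M\bar\Gamma$ has orthonormal rows. For a skew-symmetric $\Omega$, keep $B$ fixed and put*

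$$M(t)=\Gamma\tilde Me^{t\Omega}\bar\Gamma^{-1},\qquad[V(t)\ b(t)]=\tilde Me^{t\Omega}.$$

*For small $t$, the quantities $Q$, $S$, and $\|g\|$ are constant, and*

$$L(t)=\mathrm{const}-2\sum_ka_k^\top(B^\top\Gamma)V(t)^kb(t),\qquad\|B^\top\Gamma\|=\|g\|. \tag{6}$$

*In particular, $|L'(0)|\le2\|g\|\,\|\Omega\|_{\rm op}\sum_k(k+1)\|a_k\|$.*

*Proof.* The equation $Q=M\bar QM^\top$ is equivalent to $\tilde M\tilde M^\top=I$, which is preserved along the curve. Since $W(t)$ is stable for small $t$, its Gramian is still $Q$. Now use $\|g\|^2=\operatorname{tr}(B^\top QB)$ and $c_k(t)=\Gamma V(t)^kb(t)$. Each of the $k+1$ factors of $V(t)^kb(t)$ has operator norm at most $1$, and its derivative has operator norm at most $\|\Omega\|_{\rm op}$. ∎

**Lemma B.2.** *There is no sequence of pairs $(\lambda,\theta)$, with width at most $n$ and $Q$ invertible, along which $\theta$, $L$, and $r$ are bounded, $S\to\infty$, and $\|\nabla\Phi_\infty\|=o(\lambda r)$.*

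*Proof.* Suppose there is one. Pass to a subsequence with constant width along which all eigenvalues of $Q/S$ converge, and work in an orthonormal eigenbasis of $Q$. Label an index $+$ if its limit is positive, and $-$ otherwise. The extra index of $\bar Q$ is labelled $-$. The number $d$ of indices labelled $+$ is positive, because $\operatorname{tr}Q/S\to1$. Moreover,

$$\epsilon:=\|\bar Q_-\|_{\rm op}\|Q_+^{-1}\|_{\rm op}\to0 .$$

Take $\Gamma=Q^{1/2}$. The rows of $\tilde M$ are unit vectors, and its columns have norm at most $1$. So

$$\|\tilde M_{-+}\|^2\le d-\|\tilde M_{++}\|^2=\|\tilde M_{+-}\|^2\le\epsilon\|M_{+-}\|^2 .$$

It follows that

$$\|M_{-+}\|\le\sqrt\epsilon\,\|\tilde M_{-+}\|\le\epsilon\|M_{+-}\|. \tag{7}$$

Also $\tilde M_{++}\tilde M_{++}^\top\to I$, so $|\det M_{++}|=|\det\tilde M_{++}|\to1$. Since $M_{++}$ is bounded, so is its inverse.

Use the curve that led to (4), with $X$ the projection onto the $+$ indices. Its tangent is bounded, so

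$$\|M_{+-}\|^2-\|M_{-+}\|^2=\kappa\operatorname{tr}Q_++\|XB\|^2+o(r)\ge(1-o(1))\,r. \tag{8}$$

Let $J=(M^\top M)_{+-}=M_{++}^\top M_{+-}+M_{-+}^\top M_{--}$. By (7) and (8), there is a constant $\beta>0$ such that eventually $\|J\|\ge\beta\sqrt r$.

Now apply Lemma B.1 to the skew-symmetric $\Omega$ with zero diagonal blocks and $\Omega_{+-}=Q_+^{-1/2}J\bar Q_-^{1/2}$. Then $\|\Omega\|_{\rm op}\le\sqrt\epsilon\|J\|$, and

$$M'(0)=M\begin{pmatrix}0&J\\-\bar Q_-J^\top Q_+^{-1}&0\end{pmatrix}.$$

Hence $\|M'(0)\|=O(\|J\|)$ and $\langle M,M'(0)\rangle\ge(1-\epsilon)\|J\|^2$.

Since $S$ is constant along this curve, the derivative of $\Phi_\infty/\lambda$ is $2\langle M,M'(0)\rangle+\eta L'(0)$. This is $o(r\|J\|)$ by hypothesis. As $L$ is bounded, so is $\|g\|$, and Lemma B.1 gives $\eta L'(0)=o(r\|J\|)$. Therefore $\|J\|=o(r)$. Since $r$ is positive and bounded, this contradicts $\|J\|\ge\beta\sqrt r$. ∎

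**Lemma B.3.** *Assume (2). There is no sequence of pairs $(\lambda,\theta)$ with $\theta$ second-order stationary for $\Phi_\infty$ and $r\to\infty$.*

*Proof.* Suppose there is one.

**Claim 1:** *Eventually $\mathcal K=\mathbb R^n$.*

Let $e\perp\mathcal K$ be a unit vector, so that $We=0$ and $B^\top e=0$. Replacing $c$ by $c+te$ fixes $L$, and adds $t^2$ to both $S$ and $\|\theta\|^2$. The second-order condition gives $\kappa\le1$.

For a unit vector $x\in\mathcal K$, replacing $W$ by $W+tex^\top$ adds $t(x^\top c_k)e$ to $c_{k+1}$. This fixes $L$, adds $t^2x^\top Qx$ to $S$, and adds $t^2$ to $\|\theta\|^2$. So $\kappa x^\top Qx\le1$. Hence $r=\kappa S\le\omega+n$, which eventually fails.

From now on, use the basis $e_1,\dots,e_n$ obtained by orthonormalizing $c_0,\dots,c_{n-1}$. Then $c=w_1e_1$, and $W$ is upper Hessenberg with subdiagonal entries $W_{i,i-1}=w_i$. All $w_i$ are positive. Lemma A.1(d) gives $S\ge r\to\infty$. By Lemma A.1(c), we can pass to a subsequence with

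$$(W,c,B)/\sqrt r\to(\hat W,\hat c,\hat B),\qquad Q/S\to\hat Q,\qquad\operatorname{tr}\hat Q=1 .$$

**Claim 2:** *For some $j\geq1$, we have $\hat W=\sum_{i<j}e_{i+1}e_i^\top$ and $\hat Q=e_je_j^\top$.*

The matrix $\hat W$ is nilpotent, because $\rho<1$. Taking limits in (4), in $WQW^\top\preceq Q$, and in $\|g_k\|\le\|a\|$ gives

$$\hat W\hat W^\top-\hat W^\top\hat W+\hat c\hat c^\top=\hat Q+\hat B\hat B^\top,\qquad\hat W\hat Q=0,\qquad\hat B^\top\hat W^k\hat c=0 .$$

The vectors $\hat W^k\hat c$ span a space $\hat{\mathcal K}=\operatorname{span}(e_1,\dots,e_j)$. Apply (5) to the limiting equation and this space. It shows that $\hat{\mathcal K}^\perp$ is also invariant, and that the ranges of $\hat Q$ and $\hat B$ lie in $\hat{\mathcal K}$. Since $\hat B^\top$ vanishes on $\hat{\mathcal K}$, we get $\hat B=0$, and then $\|\hat c\|=1$ by taking the trace. On $\hat{\mathcal K}^\perp$, the matrix $\hat W$ is normal and nilpotent, hence zero.

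Restrict to $\hat{\mathcal K}$. There $\hat W$ is cyclic and nilpotent, so its kernel is spanned by one unit vector $q$, and $\hat Q=qq^\top$. Put

$$T=\hat W\hat W^\top+\hat c\hat c^\top=\hat W^\top\hat W+qq^\top,\qquad U=\hat W+\hat cq^\top,\qquad z=\hat W^\top\hat c .$$

Then $UU^\top=T$ and $U^\top U=T+zq^\top+qz^\top$, with $Tq=q$ and $z\perp q$. Hence

$$0=\|U^\top U\|^2-\|UU^\top\|^2=2\|z\|^2 .$$

So $U$ is normal and commutes with $T$, and $T$ fixes every $U^kq$. The span of these vectors contains $Uq=\hat c$ and is therefore $\hat W$-invariant, so it equals $\hat{\mathcal K}$. Thus $T=I$.

Iterating $I=\hat c\hat c^\top+\hat W\hat W^\top$ gives $I=\sum_{k<j}(\hat W^k\hat c)(\hat W^k\hat c)^\top$. These $j$ vectors are therefore orthonormal, so they equal $e_1,\dots,e_j$. This proves the claim.

**Claim 3:** *$j=n$. In particular, $w_n^2/r\to1$ and $Q/S\to e_ne_n^\top$.*

Fix $i<n$, and let $D=\sum_{l>i}Q_{ll}$. The trace of (4) over the coordinates $l>i$ gives $w_{i+1}^2\ge\kappa D$. Row $i+1$ of $c_{k+1}=Wc_k$ reads

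$$w_{i+1}(c_k)_i=(c_{k+1})_{i+1}-\sum_{l>i}W_{i+1,l}(c_k)_l .$$

By Claim 2, the entries of $W$ in this sum are $o(\sqrt r)$. Taking $\ell^2$ norms in $k$ gives $w_{i+1}^2Q_{ii}\le o(r)D$. So $\kappa Q_{ii}=o(r)$, that is, $Q_{ii}/S\to0$. This forces $j=n$.

**Claim 4:** *The Hessian eventually has a negative direction.*

In Lemma B.1, take $\Gamma$ upper triangular with positive diagonal. Then $\Gamma_{nn}^2=Q_{nn}$, and Claim 3 gives $\Gamma/\Gamma_{nn}\to e_ne_n^\top$. The matrix $V=V(0)$ is upper Hessenberg, and $b=b(0)$ is a multiple of $e_1$. As $n\ge2$, the last row of $V$ is a unit vector

$$(0,\dots,0,\cos\varphi,\sin\varphi),\qquad\cos\varphi=w_n/R>0,\qquad R:=\Gamma_{nn}/\Gamma_{n-1,n-1}.$$

Note that $R\ge w_n\to\infty$. Take $\Omega=e_ne_{n-1}^\top-e_{n-1}e_n^\top$, which leaves $c$ and $b$ fixed. The last two rows of $\Gamma_{nn}\Gamma^{-1}$ are $R\,(e_{n-1}-(\Gamma_{n-1,n}/\Gamma_{nn})e_n)^\top$ and $e_n^\top$. Hence, at $t=0$,

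$$W'=R\big(\sin\varphi\;e_ne_{n-1}^\top+o(1)\big),\qquad W''=-R\big(\cos\varphi\;e_ne_{n-1}^\top+o(1)\big). \tag{9}$$

Next, we bound the change in the loss. For $k\le n-3$, the vector $V^kb$ lies in $\operatorname{span}(e_1,\dots,e_{n-2})$, which $e^{t\Omega}$ fixes pointwise. So $V(t)^kb$ is constant for $k\le n-2$. For $i\geq1$, the first two derivatives of $V(t)^{n-2+i}b=V(t)^iV^{n-2}b$ have norms at most $i$ and $i^2$. By (6), (2), and $\|g\|\le\|a\|$, we have $|L'|\le\sigma^2$ and $|L''|\le\sigma^2$. Therefore

$$\eta|L'|\le r,\qquad\eta|L''|\le r .$$

Stationarity says that $2\langle W,W'\rangle+\eta L'=0$. By (9) and Claim 3,

$$\langle W,W'\rangle=r\,\frac{\sin\varphi+o(1)}{\cos\varphi}.$$

Thus $|\sin\varphi|\le\frac12\cos\varphi+o(1)$. So $\cos\varphi$ is bounded away from zero, and $|\tan\varphi|\le\frac12+o(1)$. Using (9) again,

$$\frac{\Phi_\infty''}{2\lambda}=\|W'\|^2+\langle W,W''\rangle+\frac{\eta L''}2\le r\Big(\tan^2\varphi-1+\frac12+o(1)\Big)\le r\Big(-\frac14+o(1)\Big).$$

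At a stationary point, the second derivative along a curve is the Hessian evaluated at its tangent. This contradicts second-order stationarity. ∎

## C Proof of Stability under BP

*Proof of Theorem 2.* Convergence was shown in Appendix A.3, and the bound on the loss follows from $\Psi_N(\theta_N)\le\Psi_N(\theta_0)$. Since $\theta_0$ is stable, the same inequality shows that $\theta_N$ is bounded. Eqs. (3)–(5) and Lemma A.1(b) hold for $\Psi_N$ with $\kappa=0$ and $\eta=1/\lambda$.

Let $(W_N,c^{(N)},B_N)\to(W,c,B)$ along a subsequence. The limit satisfies (4) with $Z=BB^\top$, so $\|c\|=\|B\|$. By Fatou's lemma, $(B^\top W^kc)_k\in\ell^2$. We must show that $\rho(W)<1$.

**Claim 1:** *$W$ is the orthogonal sum of a stable matrix on $\mathcal K$ and a normal matrix on $\mathcal K^\perp$.*

Eq. (5) for $\mathcal K$ shows that $\mathcal K^\perp$ is invariant and that $B^\top$ vanishes on it. By (4), $W$ is normal there.

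For the invariant subspace $\mathcal N=\{x:B^\top W^kx=0\text{ for all }k\}$, Eq. (5) reads $\|\Pi^\perp c\|^2=\|\Pi W\Pi^\perp\|^2+\|c\|^2$. So $\mathcal N^\perp$ is invariant and contains $c$, and hence $\mathcal K\perp\mathcal N$.

Let $x$ be an eigenvector in the complexification of $\mathcal K$, with eigenvalue $\zeta$. Then $B^\top x\ne0$. The sequence $\zeta^kB^\top x$ is a finite linear combination of shifts of $(B^\top W^kc)_k$, so it tends to zero. Thus $|\zeta|<1$.

**Claim 2:** *$W$ has no eigenvalue of modulus at least $1$.*

Suppose it has one. Choose $\rho_1\in(0,1)$ above the moduli of all eigenvalues of $W$ inside the unit disc. Let $P_N$ be the Riesz projection of $W_N$ for the eigenvalues of modulus above $\rho_1$. By Claim 1, $P_N$ converges to an orthogonal projection $P$ with $Pc=0$ and $\|WP\|\ge1$.

For $k<N$, split the impulse response of $\theta_N$ as $g_k=g_k^++g_k^-$, where $g_k^+=B_N^\top W_N^kP_Nc^{(N)}$. Cauchy's formula gives $\|g_k^-\|\le C\rho_1^k$. So $g_k^+$ is uniformly bounded, and it tends to zero for each fixed $k$. Stationarity in the direction $\delta W=W_NP_N$ gives

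$$\lambda\langle W_N,W_NP_N\rangle=\sum_{k<N}k\,(a_k-g_k)^\top g_k^+\le\sum_{k<N}k\,(a_k-g_k^-)^\top g_k^+ .$$

The right side tends to $0$ by dominated convergence. The left side tends to $\lambda\|WP\|^2\ge\lambda$, a contradiction. ∎

## D Proof of Theorem 3

*Part 1.* For $\delta>0$, the network $W=(1+\delta)e_1e_1^\top$, $c=\delta e_1$, $B=0$ has $\Phi_N/\lambda\to(1+\delta)^2+\delta^2$. So global minimizers satisfy $r+\|\theta\|^2\le1+o(1)$.

A stable accumulation point would be a stationary point of $\Phi_\infty$ with $r\le1$, $\|\theta\|\le1$, $L\le v$, and $S\ge\sigma^2/\lambda$. By Lemma B.2, applied after restriction to $\mathcal K$, no such point exists when $\lambda$ is small enough.

Every accumulation point therefore has $1\le\rho\le\|W\|\le\|\theta\|\le1$. Hence $c=0$ and $B=0$. The Schur form of $W$ has exactly one nonzero entry, which is an eigenvalue of modulus $1$. Since $W$ is real, this eigenvalue is $\pm1$, and $W=\pm ee^\top$.

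*Part 2.* We first bound $\Phi_N$ from below on the set $\{\rho=1/2\}$. Let $\sum_{i=0}^m\chi_i\zeta^{m-i}$ be the characteristic polynomial of $W$, with $\chi_0=1$. On this set, $\|\chi\|\le2^m$ and $\sum_{i\ge1}|\chi_i|\ge2^{-m}$. For $0\le k<m$ and $N\ge2m$, the Cayley–Hamilton theorem gives

$$\sum_{i=0}^m\chi_i\,(a-g)_{k+m-i}=\chi_{k+1}.$$

Hence $\|a-g\|\ge4^{-m}/m$.

The Schur form gives $\|W^k\|_{\rm op}\le\sum_{i<m}\binom ki2^{i-k}\|W\|^i$. So $S\le Cx^m$, where $x=1+\|\theta\|^2$. Minimizing the resulting lower bound over $x$ yields

$$\Phi_N\ge\beta\lambda^{m/(m+1)}-\lambda\qquad\text{on }\{\rho=1/2\}, \tag{10}$$

where $\beta>0$ depends only on $m$ and $\omega$.

Now let $\lambda\le\sigma^2$ and $w^2=(\sigma^2/\lambda)^{1/(m+1)}$. Consider the delay line

$$c=we_1,\qquad W=w\sum_{i<m}e_{i+1}e_i^\top,\qquad B=w^{-m}e_m .$$

It has $\rho=0$, $L=\sigma^2$, and $S\ge w^{2m}$. So

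$$\Phi_N\le(m+2)\,\sigma^{2/(m+1)}\lambda^{m/(m+1)} .$$

If $(m+2)\sigma^{2/(m+1)}<\beta$ and $\lambda$ is small, this is strictly below the bound (10). The functions $\Phi_N$ are equicontinuous at this stable point, so the strict inequality holds on a neighbourhood that does not depend on $N$ and on which $\rho<1/2$. Since $\Phi_N$ decreases along the flow, no trajectory from this neighbourhood reaches $\{\rho=1/2\}$. ∎
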